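# Optimal Exploration for Learning a Ranking from Biased, Dependent and Manipulated Clicks

Claude

*Autonomous unpublished manuscript*

## Abstract

The FairPairs algorithm of Radlinski and Joachims turns biased clicks into unbiased preferences. Their convergence theorem shows that these preferences yield the ideal ranking once every pair of documents has been observed often enough. We determine, up to absolute constants, how many queries are actually needed. The answer holds for every profile of presentation bias, for changing users whose clicks are arbitrarily dependent, and in the presence of an adversary who takes over some of the queries. With $n$ documents, a click gap of $\epsilon$ at every rank, $C$ manipulated queries and error probability $\delta$, it is $\Theta(\epsilon^{-2}\log(n/\delta)+C/\epsilon)$. The upper bound uses only FairPairs preferences, while the lower bound covers every way of presenting results.

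## Introduction

A search engine that learns from clicks must separate the relevance of a result from the effect of its position. Radlinski and Joachims (2006) did so with FairPairs, which randomly exchanges neighboring results. They proved that the collected preferences agree with relevance in expectation. They then proved that error minimization returns the ideal ranking if the click probabilities of *all* pairs have been estimated accurately. To gather such data they suggested inserting random documents into the results, and they left more efficient exploration as an open problem.

We solve this problem under weaker assumptions about users. Suppose the result at rank $k+1$ is clicked with probability at most $\beta_k$. Suppose also that this probability is larger by at least $\epsilon_k$ when the better of the results at ranks $k$ and $k+1$ is the lower one. Define

$$I(u)=\sum_{k=1}^{n-1}\frac{(\epsilon_k-u)_+^2}{\beta_k},\qquad x_+=\max(x,0).$$

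We show that the ideal ranking can be learned with error probability $\delta$ from $T$ queries, of which $C$ are manipulated, exactly when

$$T\cdot I(C/T)\ \gtrsim\ n\log(n/\delta),$$

up to absolute constants on the right and in the argument of $I$. Any scheme that chooses its lists without looking at the clicks, such as random insertion, needs $n^2\log(n/\delta)$ on the right. Table 1 gives three examples. In the first, the dependence on $n$ falls from $n\log n$ to $\log n$.

| Setting | Profile | Order of the optimal $T$ |
|---|---|---|
| All ranks informative | $\epsilon_k=\epsilon$, $\beta_k=1$ | $\epsilon^{-2}\log(n/\delta)+C/\epsilon$ |
| Only top ranks informative | $\epsilon_k=\epsilon\mathbb 1[k\le v]$, $\beta_k=1$ | $(n/v)\epsilon^{-2}\log(n/\delta)+C/\epsilon$ |
| Decaying attention, $C=0$ | $\epsilon_k=\epsilon/k$, $\beta_k=1/k$ | $(n/\log n)\epsilon^{-2}\log(n/\delta)$ |

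Table 1: Special cases of the main result, Theorem 3.

We first review earlier work and describe the model. We then present the strategy, analyze it, and prove that it is optimal.

## Exploration Alternatives

One approach is to treat ranking as a bandit problem. BubbleRank (Li et al. 2019), the closest descendant of FairPairs, improves a base list by adjacent exchanges and waits for high confidence before each one. TopRank (Lattimore et al. 2018) and UniRank (Gauthier, Gaudel, & Fromont 2022) randomize within groups of documents. These papers bound regret for stationary, honest users under other click assumptions. They do not determine how many queries identify the ranking.

A second approach is noisy sorting. With independent errors and one comparison at a time, $\Theta(n\log(n/\delta))$ comparisons are needed (Feige et al. 1994). Ren, Liu, and Shroff (2019) treat unequal gaps, and Gu and Xu (2023) find the leading constant. Feige et al. and Leighton, Ma, and Plaxton (1997) also sort in logarithmic parallel time. Those parallel algorithms assume independent errors and let an item, or copies of it, enter several comparisons at once. A result list shows each document once, and all its clicks come from one person. Piotrów (1996) tolerates worst-case passive faults, but pays in depth for each faulty comparator.

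The best bound we can derive from this literature for our feedback comes from repeating each layer of the network of Ajtai, Komlós, and Szemerédi (1983) until all its comparisons are reliable. This multiplies both terms in the first row of Table 1 by $\log n$. Our main technical result removes that factor. It sorts in $O(\log(n/\delta)+S)$ rounds of disjoint comparisons, when errors within a round are arbitrarily dependent and $S$ entire rounds are adversarial.

Several ingredients have earlier sources. Reversible accumulation of confidence is from Feige et al. Shrinking windows and the accounting of stray items are in the spirit of Ajtai et al. and Geissmann et al. (2017). Checking order through short chains of comparisons is familiar from property testing (Ergün et al. 2000; Bhattacharyya et al. 2009). The exponential height function in Theorem 2 comes from work on biased exclusion processes (Greenberg, Pascoe, & Randall 2009; Levin & Peres 2016). Our adversary follows Lykouris, Mirrokni, and Paes Leme (2018), and the use of disjoint consecutive pairs in the lower bound is standard in noisy sorting.

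## Presentation Bias and Click Spam

Fix a query with $n\ge2$ documents of distinct relevance. Let $\rho_a$ be the ideal rank of document $a$. We say that $a$ *precedes* $b$ if $\rho_a<\rho_b$. Ranks $k$ and $k+1$ form *slot* $k$.

A *user* is a map from lists to sets of clicked ranks. The query is issued $T$ times, and each time three things happen in order.

1. A user is drawn from a distribution that may depend on the entire past.
2. An adversary who knows $\rho$, the past and this user may replace the user by any other. It may do so at most $C\le T$ times in total.
3. The engine chooses a list, using fresh randomness, and observes the clicks.

**Assumption 1 (Bias Profile).** *There are numbers $0\le\epsilon_k\le\beta_k\le1$, with $\beta_k>0$, such that the following holds given the past, for every list and every slot $k$. The drawn user clicks rank $k+1$ with probability at most $\beta_k$. If the document at rank $k+1$ precedes the one at rank $k$, exchanging the two lowers this probability by at least $\epsilon_k$.*

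The two assumptions of Radlinski and Joachims imply Assumption 1 with every $\epsilon_k>0$. To see this, write $P(r_{top},r_{bot})$ for the probability of a bottom click in a fixed context. For relevances $r_i>r_j$,

$$P(r_j,r_i)-P(r_i,r_j)=[P(r_j,r_i)-P(r_j,r_j)]-[P(r_i,r_j)-P(r_j,r_j)].$$

This is their item relevance score minus their ignored relevance score, which they assume to be positive, and there are finitely many contexts. Assumption 1 also permits uninformative ranks, dependence on document identity, and drift. It places no condition on the joint distribution of clicks.

## Adaptive Feedback

Given a list, FairPairs *activates* either the odd slots or the even slots, with equal probability. It exchanges the two documents in each active slot independently with probability $1/2$. A click on the lower document of an active slot is a vote for it over the upper one. Our strategy only chooses the list given to FairPairs and only reads these votes.

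### Rounds

A *round* compares a set of disjoint pairs using $m$ queries and a parameter $u\ge0$. Arrange the documents in a cycle in which the members of each pair are consecutive. For each query, give FairPairs a uniformly random rotation of the cycle. A pair *occupies* slot $k$ if its first member lands at rank $k$, which has probability $1/n$ for each $k<n$. A vote for a pair occupying slot $k$ has weight

$$\lambda_k=(\epsilon_k-u)_+/\beta_k .$$

The *answer* for a pair is the member with the larger total weight, with ties broken arbitrarily.

The rounds are spent in two stages. The coarse stage brings every document within $O(\log n)$ ranks of its ideal position, and the fine stage finishes the sort.

### The Coarse Stage

Dependent errors can misplace a whole block of documents, which then confirm each other's positions. To expose such mistakes, we test *every* pair again in every step, using only a constant number of rounds. Nearby documents are compared through their scores against a common window. A document whose position seems well known is bracketed between two nearby blocks, and delegates of these blocks represent it against distant documents.

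Let $d$ be the least power of two that is at least $\log_2n$. Put $K=2^{15}$ and $\eta=K^{-5}$. The absolute constants $N$ and $L$ are fixed in the analysis.

We keep integer counters $c_{ab}=-c_{ba}$, initially zero. A positive $c_{ab}$ expresses belief that $a$ precedes $b$. The counters determine the following objects.

- **Positions.** Let $x_a=1+|\{b:c_{ba}>0\}|$. Let $\pi_a$ be the position of $a$ when the documents are sorted by increasing $x_a$, with ties broken arbitrarily. Each integer position $i\notin\{1,\dots,n\}$ holds a dummy with $\pi=\rho=i$.
- **Scales.** Let $s_a$ be the least power of two that is at least $\max(d,\sum_{b\ne a}2^{-|c_{ab}|})$.
- **Blocks and windows.** For a power of two $B$, a *block* of size $B$ consists of the occupants of positions $jB+1,\dots,(j+1)B$ for an integer $j$. A *window* of width $w$ is the union of three consecutive blocks of size $w$.
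- **Guards.** Take the block of size $Ks_a$ containing $a$. The second block of that size before it is the *front guard* of $a$. The second block after it is the *rear guard*.
- **The window of a pair.** For $\{a,b\}$, let $\tau$ be the least power of two that is at least $\max(s_a,s_b,|\pi_a-\pi_b|)$. The pair's window has width $w=4K^2\tau$, and its middle block contains position $\min(\pi_a,\pi_b)$. It contains every position within $w$ of that one, so it contains $a$, $b$ and their guards.

To *score* $z$ in a window $V$, compare $z$ with $N$ independent uniform members of $V$, and take the fraction reported to precede $z$. Comparisons with a dummy, or of a document with itself, have known answers. They are free and are ignored in line 3 of Table 2, which gives one step.

> 1. For each document $a$, plan *private* comparisons of priority $s_a$. Compare $a$ with four uniform members of each of its guards. Score $a$ in every window that contains it and has width between $s_a$ and $K^6s_a$.
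> 2. Plan *shared* comparisons of priority $\infty$. For each block $G$ that is a guard, and each window $V\supseteq G$ that is the window of some pair, draw four uniform *delegates* from $G$ and score them in $V$. All draws in lines 1 and 2 are independent.
> 3. Drop a comparison if one of its documents lies in more than $L$ planned comparisons of equal or higher priority. Perform the others in $2L$ rounds.
> 4. For each pair, increase $c_{ab}$ by one if its verdict is "$a$ before $b$". If it has no verdict, move $c_{ab}$ one unit toward zero, or leave it at zero.

Table 2: One step of the coarse stage.

The comparisons kept in line 3 form a multigraph of maximum degree at most $L$, as one sees by considering a kept comparison of lowest priority at each document. Greedy edge coloring therefore splits them into $2L$ rounds.

It remains to define the verdict of a pair $\{a,b\}$ with window $V$ of width $w$. If $w\le K^6s_a$, let $lo(a)$ and $hi(a)$ both be the score of $a$ in $V$. Otherwise $a$ is *indirect*. Then $lo(a)$ is the smallest score in $V$ among the delegates of its front guard, and $hi(a)$ is the largest among those of its rear guard. An indirect $a$ *passes* if its four front partners from line 1 are all reported to precede it and its four rear partners to follow it. The same definitions apply to $b$.

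The pair *uses* the comparisons just mentioned, of which there are at most $16N+16$. Its verdict is "$a$ before $b$" if none of them is dropped, every indirect member passes,

$$hi(a)+2\eta<lo(b),$$

and the same inequality with $a$ and $b$ exchanged fails.

### The Fine Stage

The fine stage is odd-even transposition sort, started from the final list $\pi$ of the coarse stage and run for an even number $R$ of rounds. Round $j$ compares the documents at positions $i$ and $i+1$ for all $i\equiv j\pmod2$ and places each answer on top. The output gives each document the position it holds in a majority of the lists after rounds $1,3,\dots,R-1$. If this does not define a ranking, the output is arbitrary.

## Theoretical Analysis

We begin with a finite-sample form of the unbiasedness theorem for FairPairs. Call a round *spoiled* if more than $um/2$ of its users are replaced. The learner does not know which rounds are spoiled.

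**Lemma 1.** *Let $I=I(u)>0$. For each pair in a round, the probability given the past that its answer is wrong and the round is not spoiled is at most $24n/(mI)$.*

*Proof.* Let $\Lambda=\sum_k\lambda_k$. Then $\sum_k\lambda_k^2\beta_k=I$ and $\sum_k\lambda_k\epsilon_k=I+u\Lambda$.

For each query, let $X$ be the weighted vote that the drawn user would cast on the pair if not replaced, with a positive sign if it is correct. The pair occupies slot $k$ while that slot is active with probability $1/(2n)$. Given this and the other exchanges, two lists are equally likely, and they differ only in the order of the pair. Assumption 1 gives, conditionally on the past,

$$EX\ge\frac{I+u\Lambda}{4n},\qquad EX^2\le\frac I{2n}.$$

Let $X'=\lambda_k$ if the pair occupies an active slot $k$ and the query is among the first $\lfloor um/2\rfloor$ replaced ones in the round. Otherwise let $X'=0$. Replacement is decided before the list is drawn. So on each such query, $X'$ has conditional mean $\Lambda/(2n)$ and second moment $\sum_k\lambda_k^2/(2n)$.

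Let $U$ and $U'$ be the sums over the round of $X$ and $X'$ minus their conditional means. These are martingale sums, so $EU^2\le mI/(2n)$. Since $\lambda_k>0$ implies $u<\beta_k$, we also have $EU'^2\le mI/(4n)$.

In an unspoiled round, the observed signed total is at least

$$\sum(X-X')\ge\frac{mI}{4n}+U-U'.$$

As $E(U-U')^2\le3mI/(2n)$, Chebyshev's inequality gives the claim. □

The rest of the analysis uses only the following property.

**Definition 1 (Reliable Rounds).** *Rounds are $(p,S)$-reliable if at most $S$ of them are spoiled and, for each pair in each round, the probability given the past that the answer is wrong and the round is not spoiled is at most $p$.*

### Convergence of the Coarse Stage

**Theorem 1.** *There are absolute constants $N$, $L$ and $p>0$ such that, after $J$ coarse steps with $(p,S)$-reliable rounds,*

$$P\Big(\max_a|\pi_a-\rho_a|\ge4d\Big)\le2n^2\,16^S\,(7/8)^J .$$

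Call a pair *far* if its ideal ranks differ by more than $d$. We write a far pair as $(a,b)$ with $a$ preceding $b$, and give it *weight* $2^{-c_{ab}}$. Let $\Phi$ be the total weight of the far pairs, and let $e_a=|\pi_a-\rho_a|$. We prove that $\Phi$ contracts from every state. Probabilities in Lemmas 3 to 5 are conditional on the history before a step. A step is *unspoiled* if all its rounds are.

**Lemma 2.** *In every state, $\sum_{a:\,s_a\ge8d}s_a\le8\Phi$ and $\sum_{a:\,e_a\ge4d}e_a\le8\Phi$.*

*Proof.* Let $\Phi_a$ be the weight of the far pairs containing $a$, so that $\sum_a\Phi_a=2\Phi$. At most $2d$ pairs containing $a$ are not far. Hence $s_a\le2\Phi_a+4d$, and $s_a\ge8d$ implies $s_a\le4\Phi_a$. This gives the first bound.

The difference $x_a-\rho_a$ is the number of documents that follow $a$ but are believed to precede it, minus the number that precede $a$ but are not believed to. Every far pair counted here has weight at least one, so each number is at most $\Phi_a+d$. With $f(y)=(|y|-d)_+$, we get $\sum_af(x_a-\rho_a)\le2\Phi$.

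Since $f$ is convex, the sorted assignment $\pi$ minimizes $\sum_af(x_a-\sigma_a)$ over all rankings $\sigma$. Therefore

$$\sum_a(e_a-2d)_+\le\sum_af(x_a-\pi_a)+\sum_af(x_a-\rho_a)\le4\Phi .$$

Finally, $e_a\ge4d$ implies $e_a\le2(e_a-2d)$. □

Fix a pair with window $V$. Let $F(z)$ be the fraction of $V$ that precedes $z$, which is nondecreasing in $\rho_z$. The pair has a *mishap* if one of the following occurs.

- A score that it uses, computed with correct answers, differs from the corresponding value of $F$ by more than $\eta$.
- For an indirect member, all four front partners precede it but no front delegate does, or all four rear partners follow it but no rear delegate does.
- A comparison that it uses is answered wrongly in an unspoiled round.

Choose $N$ so that $32e^{-2N\eta^2}\le1/128$. Choose $p\le1/1000$ so that $(16N+16)p\le1/128$.

**Lemma 3.** *A pair has a mishap with probability at most $1/32$. In an unspoiled step, a pair without a mishap never gets a wrong verdict.*

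*Proof.* A pair uses at most 16 scores, so the first event has probability at most $1/128$ by Hoeffding's inequality. If a fraction $\theta$ of a guard lies on the proper side of its document, the second event occurs for that guard with probability $\theta^4(1-\theta)^4\le1/256$. There are at most four guards. The third event has probability at most $1/128$ by a union bound. These bounds sum to $1/32$.

If a verdict is given without a mishap in an unspoiled step, both members $z$ satisfy $lo(z)\le F(z)+\eta$ and $hi(z)\ge F(z)-\eta$. The verdict "$a$ before $b$" then implies $F(a)<F(b)$, so $a$ precedes $b$. □

Lemma 3 holds however bad the current list is, so wrong beliefs always tend to fade. We must also show that most other pairs get a verdict. Call a far pair $(a,b)$ *open* if $c_{ab}\ge0$. An open pair has weight at most one, and the open pairs containing $a$ have total weight at most $s_a$.

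A far pair $(a,b)$ with $t=\rho_b-\rho_a$ is *regular* if all of the following hold.

1. $\max(s_a,s_b)\le Kt$.
2. $e_a\le Ks_a/2$ and $e_b\le Ks_b/2$.
3. At least half of the $t$ documents $z$ with $\rho_a\le\rho_z<\rho_b$ have $e_z\le Kt$.
4. For each indirect member $y$, the eight partners and eight delegates $z$ drawn from its guards have $e_z\le Ks_y/2$.

**Lemma 4.** *In an unspoiled step, a regular pair that has no mishap and uses no dropped comparison gets the correct verdict. The expected weight of the open pairs that are not regular is at most $\Phi/32$.*

*Proof.* Conditions 1 and 2 give $|\pi_a-\pi_b|\le(1+K^2)t$. Hence $\tau\le4K^2t$ and $w\le16K^4t$. Condition 2 also gives $t\le2K\tau$.

The documents counted in condition 3 lie within $Kt+t+K\tau/2\le w$ positions of both $a$ and $b$. They belong to $V$, so

$$F(b)-F(a)\ge\frac t{6w}.$$

Let $y$ be an indirect member, so that $s_y<w/K^6\le16t/K^2$. A member of one of its guards is more than $Ks_y$ and fewer than $3Ks_y$ positions from $y$. By conditions 2 and 4, every drawn member $z$ is on the proper side of $y$ in the ideal order, with $|\rho_z-\rho_y|<4Ks_y$. Thus $y$ passes, and

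$$|F(z)-F(y)|\le\frac{4Ks_y}{3w}\le\frac t{24w}.$$

Whether or not the members are indirect, it follows that

$$lo(b)-hi(a)\ge\frac t{12w}-2\eta\ge\frac1{192K^4}-2\eta>2\eta .$$

The inequality with $a$ and $b$ exchanged fails by the proof of Lemma 3. This proves the first claim.

For the second claim, we use Lemma 2 to bound the weight of the open pairs that violate each condition.

*Condition 1.* Some member $y$ has $s_y>Kt>8d$, and $y$ lies in at most $2s_y/K$ such pairs. Their total weight is at most $16\Phi/K$.

*Condition 2.* Some member $y$ has $e_y>Ks_y/2\ge4d$, and its open pairs weigh at most $s_y<2e_y/K$. The total is at most $16\Phi/K$.

*Condition 3.* For fixed $t$, each document lies in the range of at most $t$ pairs. So at most $2|\{z:e_z>Kt\}|$ pairs at distance $t$ violate the condition. Summing over $t>d$ gives at most $16\Phi/K$.

*Condition 4.* Let $\nu_y$ count the members $z$ of the guards of $y$ with $e_z>Ks_y/2$. A given pair violates the condition at $y$ with probability at most $8\nu_y/(Ks_y)$. The expected weight is therefore at most $(8/K)\sum_y\nu_y$. A document $z$ lies in a guard of size $B$ of at most $2B$ documents, and it is counted only for powers of two with $Kd\le B<2e_z$. Thus $\sum_y\nu_y\le\sum_{z:\,e_z\ge4d}8e_z\le64\Phi$.

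The four bounds sum to $560\Phi/K\le\Phi/32$. □

**Lemma 5.** *For a sufficiently large absolute constant $L$, the expected weight of the open pairs that use a dropped comparison is at most $\Phi/32$.*

*Proof.* A document owns at most $A_1=8+3(6\log_2K+1)N$ private comparisons. Put $A_2=8K^6A_1$. We first show that, for each document $z$ and each priority, the expected number of planned comparisons of that priority involving $z$ is at most $A_2$.

In a private comparison of priority $s$, the partner is uniform on at least $s$ positions, all within $3K^6s$ of the owner. The expectation is thus at most $A_1+A_1(6K^6s+1)/s\le A_2$.

For shared comparisons, fix a block size $B$ and a width $w$. The document $z$ lies in one such block and three such windows, and each window contains at most $3w/B$ such blocks. In expectation $z$ enters at most $12N/B$ comparisons as a delegate and at most $12N/B$ as a member of a window. Since $\tau\le2n$, there are at most $3d$ widths. The sizes $B$ are powers of two with $B\ge Kd$. The total is at most $3d\cdot48N/(Kd)\le A_2$.

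The two documents of a planned comparison are independent of those of any other, except for the at most $N$ comparisons in the score of the same delegate. So after conditioning on the documents of one comparison, the bound above holds with $2A_2$, that comparison included.

Let $M\ge8$ be a power of two. Call a comparison of priority $s$ *crowded* if one of its documents lies in more than $L$ comparisons with priorities in $\{s,2s,4s,\dots,Ms,\infty\}$. Call it *overridden* if it shares a document with a comparison of finite priority greater than $Ms$. Every dropped comparison is crowded or overridden, and only private ones can be overridden.

A private comparison is used only by pairs containing its owner. So the open pairs that use an overridden comparison weigh at most the sum of the priorities of the overridden comparisons. Fix a private comparison of priority $s'$ and condition on its two documents. The priorities of the comparisons it overrides have expected sum at most $2A_2\cdot2s'/M$, and the sum is zero unless $s'>Md$. By Lemma 2, the expected weight in question is at most $32A_1A_2\Phi/M$. Choose $M$ so that this is at most $\Phi/64$.

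By Markov's inequality, a comparison is crowded with probability at most $4A_2(\log_2M+2)/L$. Each pair uses at most $16N+16$ comparisons. For large $L$, it uses a crowded one with probability at most $1/64$. □

*Proof of Theorem 1.* In a step, the weight of a far pair is halved if $c_{ab}$ increases, and otherwise it at most doubles.

Consider an unspoiled step and a far pair without a mishap. If $c_{ab}<0$, the counter increases by Lemma 3, whether or not there is a verdict. If the pair is open, the counter increases by Lemma 4, unless the pair is not regular or uses a dropped comparison.

Let $\Phi'$ be the potential after the step, and let $\sigma$ indicate that the step is spoiled. Lemmas 3 to 5 give

$$E[(1-\sigma)\Phi']\le\frac\Phi2+2\cdot\frac{3\Phi}{32}\le\frac34\Phi .$$

Since $\Phi'\le2\Phi$ always, $E[16^{-\sigma}\Phi']\le\frac78\Phi$. Initially $\Phi\le n^2$, so after $J$ steps $E\Phi\le n^216^S(7/8)^J$. By Lemma 2, any $e_a\ge4d$ forces $\Phi\ge1/2$. Markov's inequality completes the proof. □

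### Convergence of the Fine Stage

**Theorem 2.** *Suppose every document starts within $D$ positions of its ideal rank, for an integer $D$. With $R$ rounds that are $(p,S)$-reliable, where $p\le1/1000$, the fine stage fails to output the ideal ranking with probability at most $n^2\,16^D\,1600^S\,e^{-R/20}$.*

*Proof.* Fix $q\in\{1,\dots,n-1\}$. For $0\le i\le n$, let $H_i$ be the size of the symmetric difference between the first $i$ documents of the current list and the $q$ best documents. Consecutive values differ by one, and $H_i-|i-q|$ is even and nonnegative. Define

$$Y_i=4^{H_i}-4^{|i-q|}.$$

Then $Y_0=Y_n=0$, and each $Y_i$ is either zero or at least $15\cdot4^{|i-q|}$.

Comparing positions $i$ and $i+1$ changes only $H_i$. If $H_{i-1}\ne H_{i+1}$, its new value $H_i'$ is their average. If both equal $h$, then $H_i'=h-1$ after a correct answer and $H_i'=h+1$ after a wrong one.

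Pretend for the moment that every answer in a spoiled round is correct. Each answer is then wrong with probability at most $p$. Since $\frac14+4p\le\frac8{17}$, in both cases

$$E\,4^{H_i'}\le\tfrac4{17}\big(4^{H_{i-1}}+4^{H_{i+1}}\big).$$

Write $y=Y_{i-1}+Y_{i+1}$. For $i\ne q$, this gives $EY_i'\le4y/17$. For $i=q$ and $y>0$, we have $y\ge60$, so $EY_q'\le(4y+15)/17\le y/4$. For $i=q$ and $y=0$, we have directly $EY_q'\le15p$.

Let $Z_j$ be the sum of $Y_i$ over $i\equiv j\pmod2$ after round $j$, and let $W_j=1+Z_j$. Under the pretense we have shown that $EZ_{j+1}\le Z_j/2+15p$, given the past. Thus $EW_{j+1}\le1.015\,W_j$ if $Z_j=0$. Otherwise $Z_j\ge15$ and $EW_{j+1}\le0.533\,W_j$.

Whatever the answers, $Y_i'\le4y+15\cdot\mathbb 1[i=q]$, so $W_{j+1}\le16W_j$. Now drop the pretense, and let $\sigma$ indicate that round $j+1$ is spoiled. Then

$$E\big[1600^{-\sigma}W_{j+1}\mid\text{past}\big]\le1.025\cdot0.54^{\mathbb 1[Z_j>0]}\,W_j .$$

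Let $Q$ count the indices $0\le j<R$ with $Z_j>0$. Iterating, and using $W_R\ge1$, gives $E\,0.54^{-Q}\le W_0\,1600^S\,1.025^R$. Hence

$$P(Q\ge R/8)\le W_0\,1600^S\,e^{-R/20}.$$

Initially $H_i=|i-q|$ whenever $|i-q|\ge D$ or $i\in\{0,n\}$. Every other index is within $D$ of one of these whose height is at most $D$, so it has $H_i\le2D$. Therefore $W_0\le n16^D$.

By a union bound, $Q<R/8$ for every $q$, except with the stated probability. If $Z_{j-1}=Z_j=0$, the first $q$ documents after round $j$ are the $q$ best. So for each $q$, this property fails in fewer than a quarter of the $R/2$ recorded lists. The document of ideal rank $q$ is in place whenever the property holds for both $q-1$ and $q$, the cases $0$ and $n$ being automatic. It is thus in place in more than half of the lists. □

## Learning Convergence

We can now state the main result.

**Theorem 3.** *There is an absolute constant $A$ such that the following hold for every $n\ge2$, every profile, and all integers $T\ge1$ and $0\le C\le T$.*

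*(a) Let $0<\delta\le1/2$, and suppose that*
$$T\cdot I(AC/T)\ge A\,n\ln(n/\delta).$$
*Then the strategy above, given the profile, $T$, $C$ and $\delta$, returns the ideal ranking with probability at least $1-\delta$, for all users satisfying Assumption 1 and every adversary. It runs in time polynomial in $n$ and $T$.*

*(b) Let $0<\delta\le1/1000$ and $\epsilon_k\le\beta_k/2$ for all $k$. Any strategy with this success guarantee, whatever lists it shows and whatever clicks it uses, has*
$$T\cdot I\big(C/(2T)\big)\ge n\ln(n/\delta)/A .$$

*(c) If in addition its lists do not depend on the observed clicks, then*
$$T\cdot I\big(C/(2T)\big)\ge n^2\ln(n/\delta)/A .$$

*Proof of (a).* Apply Theorem 1, and then Theorem 2 with $D=4d=O(\log n)$. There is an absolute constant $A_0\ge1$ such that $A_0(\ln(n/\delta)+S)$ rounds suffice for error probability $\delta$, provided that they are $(p,S)$-reliable.

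Take $A\ge144A_0/p$, and set

$$R=\lceil2A_0\ln(n/\delta)\rceil,\qquad S=\frac R{2A_0},\qquad u=\frac{AC}T,\qquad m=\lfloor T/R\rfloor .$$

Then $R\ge A_0(\ln(n/\delta)+S)$. Since $I(u)\le n$ and $R\le3A_0\ln(n/\delta)$, the hypothesis gives $T\ge R$ and

$$m\ge\frac T{2R}\ge\frac{An}{6A_0I(u)}\ge\frac{24n}{p\,I(u)} .$$

So the probability in Lemma 1 is at most $p$. If $C=0$, no round is spoiled. Otherwise at most $2C/(um)\le4R/A\le S$ rounds are. The rounds are therefore $(p,S)$-reliable, and they use at most $T$ queries. □

*Proof of (b) and (c).* Let $h=\lfloor n/2\rfloor$. For each $j\le h$, designate a pair of documents to hold ideal ranks $2j-1$ and $2j$, in an order given by an independent uniform sign $\theta_j$. Put

$$u=\frac C{2T}\le\frac12,\qquad g_k=\frac{(\epsilon_k-u)_+}{1-u}\le\min\big(\epsilon_k,\,2(\epsilon_k-u)_+\big).$$

For a list, let $\xi_k$ indicate that the document at rank $k+1$ precedes the one at rank $k$. We use two types of user. Both ignore rank 1 and click the other ranks independently. A *vague* user clicks rank $k+1$ with probability $\beta_k/4+g_k\xi_k$. A *sharp* user, needed only if $u>0$, clicks it with probability $\min(1,\epsilon_k/u)\,\xi_k$.

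Each user is independently sharp with probability $u$. The gap in slot $k$ is $(1-u)g_k+\min(u,\epsilon_k)=\epsilon_k$, and the click probability is at most $3\beta_k/4$. So Assumption 1 holds.

The adversary replaces each sharp user by a fresh vague one while its budget lasts. With probability at least $1/2$ there are at most $C$ sharp users. Conditionally on this event, the strategy faces only independent vague users. Its error probability against such users is therefore at most $2\delta$, and we work with them from now on.

A click depends on $\theta$ only if its slot holds a designated pair, and then only through that pair's sign. Given the transcript, the signs are thus independent. Let $\ell_j$ be their posterior log odds, and let $\bar\ell=h^{-1}\sum_j|\ell_j|$. By convexity, the conditional probability of success is at most

$$\prod_j\big(1+e^{-|\ell_j|}\big)^{-1}\le\big(1+he^{-\bar\ell}\big)^{-1}.$$

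The expectation of $\theta_j\ell_j$ is the expected sum of the Kullback–Leibler divergences contributed by the slots that hold pair $j$. The click probabilities in slot $k$ lie in $[\beta_k/4,3\beta_k/4]$. By the bound $KL(x\|y)\le(x-y)^2/(y(1-y))$, each such slot contributes at most $16g_k^2/\beta_k$. Hence

$$\sum_jE[\theta_j\ell_j]\le64\,T\,I(u).\tag{1}$$

Given the transcript, $\theta_j\ell_j$ has mean $|\ell_j|-2|\ell_j|/(1+e^{|\ell_j|})\ge|\ell_j|-1$. So $E\bar\ell\le\mu$, where $\mu=1+64\,T\,I(u)/h$, and $\bar\ell\le2\mu$ with probability at least $1/2$.

Writing $\gamma=he^{-2\mu}$, we obtain $2\delta\ge\gamma/(2(1+\gamma))$, and so $\gamma\le5\delta$. Since $h\ge n/3$ and $n/\delta\ge2000$,

$$\frac{128\,T\,I(u)}h\ge\ln\frac h{5\delta}-2\ge\ln\frac n{111\delta}\ge\frac13\ln\frac n\delta .$$

This proves (b).

For (c), assign the documents to the designated pairs uniformly at random, and reveal this assignment once the lists have been chosen. Each slot of each list then holds a designated pair with probability $h/\binom n2\le1/(n-1)$. The right side of (1) is divided by $n-1$, and the rest of the argument is unchanged. □

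The condition $\epsilon_k\le\beta_k/2$ excludes nearly noiseless users. For $C=0$, the lower bounds also hold within the original assumptions of Radlinski and Joachims. Add $\zeta r$ to each click probability, where $r\in[0,1]$ is the relevance of the clicked document and $\zeta>0$ is small. The item relevance score is then positive and the ignored relevance score is not. Letting $\zeta\to0$ with $T$ fixed recovers the users above.

Part (a) also gives the conclusion of their convergence theorem. When it succeeds, the ideal ranking is the only one that satisfies the $n-1$ preferences between consecutive documents of the output. Any error-minimizing learner whose class contains that ranking returns it from these preferences.

## Practical Considerations

The strategy can be run without knowing the profile or $C$. Give every vote weight one, and write $\bar\epsilon=\sum_k\epsilon_k/n$ and $\bar\beta=\sum_k\beta_k/n$. In Lemma 1, $X$ then has mean at least $\bar\epsilon/4$ and second moment at most $\bar\beta/2$. A replacement changes a pair's total by at most one. If we call a round spoiled when it has more than $m\bar\epsilon/8$ replacements, Chebyshev's inequality gives the bound $32\bar\beta/(m\bar\epsilon^2)$. The proof of part (a) then shows that

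$$T=O\big(\bar\beta\,\bar\epsilon^{-2}\log(n/\delta)+C/\bar\epsilon\big)$$

queries suffice. This is optimal in the first row of Table 1. It is also optimal for $C=0$ whenever $\epsilon_k/\beta_k$ is the same in all slots and at most $1/2$.

The rotations and the coarse stage move documents far from their current ranks. Both can be omitted if the initial ranking is within $D$ positions of the ideal one and every $\epsilon_k\ge\epsilon$. Give FairPairs the current list of the fine stage itself. The preceding calculation applies with $\epsilon$ and $1$ in place of $\bar\epsilon$ and $\bar\beta$, so by Theorem 2, $O(\epsilon^{-2}(D+\log(n/\delta))+C/\epsilon)$ queries suffice. Every result is then shown within one rank of its place in the current list.

The results have two limitations. The constants in the coarse stage are very large, so it establishes the optimal rate and is not a method ready for deployment. Also, each $\epsilon_k$ is a worst case over pairs and contexts, whereas the gap of Radlinski and Joachims is averaged over contexts. Theorem 3 is optimal for each profile, but particular users with that profile may allow faster learning.

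## Conclusions

We determined how many queries are needed to learn the ideal ranking from clicks, as a function of presentation bias and of the amount of manipulation. FairPairs preferences attain this number when the lists are chosen adaptively, and no other presentation does better by more than constant factors. Dependence among clicks and drift in user behavior do not change the rate. Manipulating a fraction $u$ of the queries has the same effect as subtracting an amount of order $u$ from the gap at every rank.
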